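# Beating Gaussian equivalence takes extensive memory: a communication barrier in the hidden manifold model with binary inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning on the hidden manifold model is usually analysed by replacing the inputs with Gaussian ones of the same covariance. No predictor of this Gaussian model can go below a certain test error $\epsilon_G$. The true inputs carry more information than their surrogate, and we ask what resources are needed to use it. We consider noiseless inputs $x=\operatorname{sgn}(Ac)$ with $N$ pixels, random features, a latent dimension proportional to $N$, and a teacher with finitely many orthonormal hidden units. Divide the pixels into blocks of size $o(N)$. We prove that a predictor cannot asymptotically beat $\epsilon_G$ if, however the blocks are shared between two parties, they can evaluate it by exchanging $o(N)$ bits. This covers networks with first-layer width $o(N/\log N)$ whose weights and Lipschitz constant are polynomially bounded, recurrent predictors that read the input once with $o(N)$ bits of state, and ReLU networks of any depth with $o(N/\log N)$ units and arbitrary real weights. For sigmoidal teachers the first two scales are sharp: for every $\kappa>0$, either $\kappa N/\log N$ first-layer neurons or $\kappa N$ bits suffice to beat $\epsilon_G$ by a constant, on average over the features.

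## I. Introduction

Realistic data sets concentrate near manifolds of low dimension. The hidden manifold model of Goldt, Mézard, Krzakala and Zdeborová [1] captures this by generating each input from a latent vector, which alone determines the label. It is solvable because of the Gaussian Equivalence Property (GEP): finitely many balanced projections of the input behave as if the input were a noisy linear function of the latent vector.

The numerical study of online learning in [1] folds the manifold with the sign function. It finds an asymptotic test error that grows with the ratio $\delta$ of latent to input dimension, and that responds only weakly to the learning rate or to additional hidden units. The effective noise of the GEP suggests an explanation. This noise is however fictitious, since the input is a deterministic function of the latent vector. For small $\delta$, the best error in the Gaussian model is of order $\delta$, whereas the true inputs allow $\delta^2$ up to logarithms.

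How far can one improve on the error that the GEP allows, and at what price? The GEP itself does not say, since it concerns the weak limit of a fixed number of regular projections. A network may have many neurons and irregular weights, and on binary inputs a single neuron with weights $1,2,4,\dots$ can store many pixels exactly.

### A. Main results

In Sec. II we show that the relevant resource is communication. We assume noiseless sign inputs and three deterministic conditions on the features and the teacher, which random features satisfy. Theorem 1 concerns any statistic that two parties can compute with $o(N)$ bits, for every way of sharing blocks of $o(N)$ pixels between them. Given such a statistic and the optimal linear estimator, the teacher's local fields asymptotically have the same posterior as in the Gaussian model. The Bayes error $\epsilon_G$ of the Gaussian model is thus a lower bound on the true data, for any training algorithm and any number of samples.

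In Sec. III we apply this result to three families of predictors (Corollary 2). We then construct predictors that cross the barrier for random features and sigmoidal teachers (Theorem 3). Together, these results locate the threshold at memory of order $N$ and, under polynomial bounds on the weights and the Lipschitz constant, at first-layer width of order $N/\log N$.

### B. Further related work

*Gaussian equivalence.* The GEP was proved for finitely many projections with bounded weights and regular folding functions in [2]. Universality of empirical risk minimisation was studied in [3–5], and its breakdown under quadratic scaling in [6]. These works concern finitely many projections or specific estimators. Theorem 1 is uniform over statistics carrying up to $o(N)$ bits, which need be neither linear nor continuous.

*Inference from signs.* With unlimited resources, recovering $c$ from $\operatorname{sgn}(Ac)$ is a generalised linear estimation problem, whose Bayes error was characterised in [7]. The limits of linear decoders for sign encoders were obtained in [8]. Our lower bound applies to a large class of non-linear decoders of finitely many latent directions.

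*Communication lower bounds.* The reduction from streaming and sketching to communication is classical [9]. It has an analogue for threshold and ReLU networks, which gives size bounds of order $N/\log N$ for specially chosen target functions [10, 11]. Analytic lower bounds for shallow networks on other models are given in [12, 13]. Our Lemma A.1 is a version of the Gap-Hamming lower bound, and its use of entropy to control the variance on a large set follows [14, 15]; see also [16] for estimating correlations. Those arguments work with independent pairs of coordinates. The pixels here are strongly dependent, and most of our proof is spent on this difficulty. Proving asymptotic independence through a Stein identity follows [17].

### C. Learning setup

Let $A\in\mathbb R^{N\times D}$ have unit rows $a_1,\dots,a_N$; in the notation of [1], $A=F^\top/\sqrt D$. Let $\Theta\in\mathbb R^{M\times D}$ have orthonormal rows $\theta_1,\dots,\theta_M$. A sample is generated by
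$$c\sim\mathcal N(0,I_D),\qquad x=\operatorname{sgn}(Ac),\qquad \nu=\Theta c,\qquad y=h(\nu),$$
where $h$ is fixed and square integrable under $\mathcal N(0,I_M)$. We let $N,D\to\infty$ with $D/N\to\delta\in(0,\infty)$ and $M$ fixed. The test error of a predictor $\phi$ is
$$\epsilon_g(\phi)=\tfrac12\,\mathbb E\,[\phi(x)-y]^2 .$$
Predictors may depend arbitrarily on $A$, $\Theta$ and $h$. We speak of *random features* when the $a_i$ are independent and uniform on the sphere, and independent of $\Theta$. The *sigmoidal teacher* is $h(\nu)=\sum_m\tilde v_m\operatorname{erf}(\nu_m/\sqrt2)$ with $\tilde v\neq0$.

#### 1. The Gaussian-equivalent model

Set
$$b=\sqrt{2/\pi},\qquad \lambda=\frac{b^2}{1-b^2},\qquad R=(I+\lambda A^\top A)^{-1},\qquad \ell=\frac\lambda b\,\Theta RA^\top x .$$
The GEP replaces $x$ by $bAc+\sqrt{1-b^2}\,z$, with independent standard Gaussian noise $z$. In that model the posterior of $\nu$ is $\mathcal N(\ell,\Theta R\Theta^\top)$. If $\Theta R\Theta^\top\to\mu I_M$, its Bayes error tends to
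$$\epsilon_G=\tfrac12\,\mathbb E\operatorname{Var}\big(h(\sqrt{1-\mu}\,Z+\sqrt\mu\,Z')\mid Z\big),$$
where $Z,Z'\sim\mathcal N(0,I_M)$ are independent. For random features, $\mu\in(0,1)$ solves
$$\delta(1-\mu)(1+\lambda\mu)=\lambda\mu. \tag{1}$$
For the sigmoidal teacher this gives
$$\epsilon_G=\frac{|\tilde v|^2}{\pi}\Big[\frac\pi6-\arcsin\frac{1-\mu}2\Big]\ \sim\ \frac{|\tilde v|^2(\pi/2-1)}{\pi\sqrt3}\,\delta\qquad(\delta\to0).$$

## II. The communication barrier

### A. Statistics of sublinear cost

Partition the pixels into blocks, which may be single pixels. For a union $J$ of blocks, a *$J$-rectangle* is a product of a subset of $\{\pm1\}^J$ and a subset of $\{\pm1\}^{J^c}$. A deterministic protocol in which the holders of $x_J$ and $x_{J^c}$ exchange $\beta$ bits divides the cube into at most $2^\beta$ such rectangles.

**Definition.** A sequence of statistics $Y=Y(x)$ is *sublinear* if there are partitions into blocks of maximal size $o(N)$, and numbers $\beta_N=o(N)$ and $\zeta_N\to0$, with the following property. For every union $J$ of blocks, there is a statistic $Y_J$ that is constant on each cell of a partition into at most $2^{\beta_N}$ $J$-rectangles and satisfies $\mathbb P(Y_J\ne Y)\le\zeta_N$.

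Let $\hat\ell$ be obtained from $\ell$ by rounding its weights to multiples of $N^{-2}$, so that $|\hat\ell-\ell|=O(1/N)$. The parties can compute $\hat\ell$ by exchanging their partial sums, which takes $O(\log N)$ bits. Hence $(Y,\hat\ell)$ is sublinear whenever $Y$ is.

### B. Statement of the theorem

We assume the following for a constant $C$.

* **(C1)** $\|A\|\le C$.
* **(C2)** For each $\gamma>0$ there is $\varepsilon>0$ such that, for large $N$, any family of at most $\varepsilon N$ of the vectors $\theta_1,\dots,\theta_M,a_1,\dots,a_N$ has a Gram matrix within $\gamma$ of the identity in operator norm.
* **(C3)** $\Theta R\Theta^\top\to\mu I_M$, and $\sum_i(a_i\cdot R\theta_m)^4\le C/N$ for each $m$.

**Theorem 1 (Communication barrier).** *Assume (C1)–(C3). Let $Y$ be sublinear and $\bar Y=(Y,\hat\ell)$. Then for every $\omega\in\mathbb R^M$,*
$$\mathbb E\,\Big|\,\mathbb E[e^{i\omega\cdot\nu}\mid\bar Y]-e^{i\omega\cdot\ell-\mu|\omega|^2/2}\Big|\to0. \tag{2}$$
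*Moreover, the smallest test error of any function of $\bar Y$ tends to $\epsilon_G$. If $h$ is bounded and continuous, this limit is attained by $\bar h(\ell)$, where $\bar h(\cdot)=\mathbb E\,h(\cdot+\sqrt\mu\,Z')$.*

The proof is in Appendix A. Appendix B shows that the conclusions hold in probability for random features.

### C. Discussion

The theorem imposes no balance condition on the student, and $Y$ need not be Gaussian in any sense. It says that the residual $\nu-\ell$ looks like independent Gaussian noise to every sublinear statistic. For the sigmoidal teacher, the optimal predictor in this class is a student with only $M$ hidden units,
$$\phi_0(x)=\sum_m\tilde v_m\operatorname{erf}\big(\ell_m/\sqrt{2(1+\mu)}\big). \tag{3}$$

The proof rests on three observations. First, after two integrations by parts, the correlation between $\nu-\ell$ and a function of $x$ involves only second derivatives, weighted by a matrix of high rank. Second, these derivatives involve only pixels whose pre-activation is close to zero. There are few such pixels, so their feature vectors are nearly orthogonal, and the randomness of $c$ acts on them as independent noise. Third, resampling this noise flips only a tiny fraction of the other pixels, and the parties can identify these flips cheaply. What remains is a Gap-Hamming problem with independent Gaussian inputs.

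## III. Consequences for neural networks

### A. Three families of predictors

**Corollary 2.** *Under (C1)–(C3), $\liminf\epsilon_g(\phi)\ge\epsilon_G$ for any sequence of predictors in one of the following classes.*

* **(a) Bottleneck networks.** *Here $\phi(x)=\Gamma\big(\sum_B\psi_B(x_B)\big)$, where the sum runs over blocks of size $o(N)$. The maps $\psi_B$ take values in $\mathbb R^K$ and are arbitrary apart from $|\psi_B|\le L$. The map $\Gamma$ is $L$-Lipschitz, $L\ge1$, and $K\log(LN)=o(N)$.*
* **(b) Recurrent predictors.** *The pixels are read $k$ times in a fixed order. A state of $n$ bits is updated by arbitrary time-dependent maps, the output is a function of the final state, and $kn=o(N)$.*
* **(c) Piecewise linear networks.** *The network is feed-forward, with a linear output and $o(N/\log N)$ ReLU or threshold units. Its depth, wiring and real weights are arbitrary.*

With single-pixel blocks, class (a) contains every fully connected network of fixed depth with first-layer width $o(N/\log N)$, Lipschitz activations, and polynomially bounded weights and later widths. With larger blocks, it contains networks that apply an arbitrary map to each patch and then pool.

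*Proof.* In each case we approximate $\phi$ by a function of a sublinear statistic and apply Theorem 1.

(a) Round each $\psi_B$ to a grid of mesh $(LN^2\sqrt K)^{-1}$. This changes $\phi$ by at most $1/N$. The parties exchange their partial sums using $O(K\log(LN))$ bits.

(b) Cut the reading order into $p$ intervals of nearly equal length, with $p\to\infty$ and $pkn=o(N)$, and use them as blocks. The owner of a block announces the state each time the block has been read.

(c) Process the units in topological order. Once the on/off states of the earlier units are known, the next pre-activation is a known affine function of $x$. Finding its sign means comparing a real number held by one party with a real number held by the other. Replacing the numbers by their ranks among all possible values gives a comparison of $(N+1)$-bit integers. With public coins, this takes $O(\log N)$ bits at error probability $N^{-2}$ [10].

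A further $O(\log N)$ comparisons give the output, clipped to $[-N,N]$ and rounded to a multiple of $1/N$. Clipping and rounding increase $\|\phi-y\|_{L^2}$ by at most $o(1)$. The total error probability is at most $1/N$, and we fix the coins by averaging over the data. ∎

### B. Crossing the barrier

**Theorem 3.** *Take random features and the sigmoidal teacher, and let $\mathbb E_A$ denote the average over the features.*

1. *For every $\kappa\in(0,1/2]$ there are $\Delta>0$ and two-layer erf networks $\phi$ with $M+2\lfloor\kappa N\rfloor$ hidden units such that*
$$\limsup\mathbb E_A\,\epsilon_g(\phi)\le\epsilon_G-\Delta .$$
*Each such $\phi$ has the form $\Gamma(Wx)$ of class (a), with $L=N^2$ and $K=(\kappa+o(1))N/\log_2N$. It is also computed to accuracy $O(1/N)$ in one pass with $\kappa N+O(\log N)$ bits.*

2. *For $\delta\le1/2$, either $K=(1+o(1))N/\log_2N$ with $L=N^2$, or $N$ bits of state, suffice to reach*
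$$\limsup\mathbb E_A\,\epsilon_g\le C_{\tilde v}\,\delta^2\log^2(e/\delta).$$

The proof is in Appendix C. Thus $o(N)$ cannot be replaced by any positive fraction of $N$ in (a) or (b), or in the definition of a sublinear statistic. Part 2 shows that the barrier can exceed the Bayes error of the true data by an arbitrarily large factor.

## IV. Concluding perspectives

For noiseless sign inputs, the Gaussian-equivalent error is the exact limit of prediction with sublinear communication. Several questions remain.

*The onset of the improvement.* We have not determined the optimal error as a function of $\kappa$ when $\kappa N$ bits are available.

*Two-layer networks.* For two-layer erf networks with polynomially bounded weights, our bounds leave a logarithmic gap. Width $o(N/\log N)$ fails, and width $\kappa N$ succeeds.

*Other generators.* Our proof uses the fact that the sign has a single jump and is constant elsewhere. We make no claim for other folding functions or for deep generators.

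## Appendix A: Proof of Theorem 1

For matrices, $\|X\|_F$ is the Frobenius norm and $\|X\|_4$ is the Schatten 4-norm, so that $\|X\|_F\le(\operatorname{rank}X)^{1/4}\|X\|_4$. Entropies are in nats. We use two standard facts.

**(F1)** If the $u_i$ are jointly Gaussian with mean zero, unit variance and correlation matrix $U$, and $\mathbb Ef(u_i)=0$, then
$$\mathbb E\Big(\sum_i\beta_if(u_i)\Big)^2\le\|U\|\,|\beta|^2\,\mathbb Ef(u_1)^2 .$$
This follows from the Hermite expansion, since the entrywise powers of $U$ have norm at most $\|U\|$.

**(F2)** For a standard Gaussian vector $z$, a symmetric matrix $X$, and a smooth bounded $F$ with bounded derivatives,
$$\mathbb E\langle X,\nabla^2F(z)\rangle=\mathbb E[(z^\top Xz-\operatorname{tr}X)F(z)],\qquad \mathbb E(z^\top Xz-\operatorname{tr}X)^2=2\|X\|_F^2 .$$

### 1. Bilinear forms on rectangles

**Lemma A.1.** *Let $z',z''$ be independent standard Gaussian vectors. Let $\Pi$ be a countable partition of the values of $(z',z'')$ into measurable product sets, with entropy $\mathcal E$. For any matrix $X$,*
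$$\mathbb E\big(\mathbb E[z'^\top Xz''\mid\Pi]\big)^2\le\|X\|_4^2\sqrt{8\mathcal E}.$$

*Proof.* On a cell of probability $w>0$, the vectors are independent, with covariances $\Sigma'$ and $\Sigma''$. Put $Q'=(I-\Sigma')_+$ and $Q''=(I-\Sigma'')_+$. Then $\Sigma'\succeq I-Q'\succeq0$, and likewise for $\Sigma''$. The conditional variance of $z'^\top Xz''$ is therefore at least
$$\operatorname{tr}(X^\top\Sigma'X\Sigma'')\ge\operatorname{tr}\big(X^\top(I-Q')X(I-Q'')\big)\ge\|X\|_F^2-\|X\|_4^2\big(\|Q'\|_F+\|Q''\|_F\big).$$

The conditional law has relative entropy $\log(1/w)$ with respect to the standard Gaussian. Since Gaussians maximise entropy at given covariance, this is at least $\frac12\sum_\sigma(\sigma-1-\log\sigma)$, where the sum runs over the eigenvalues of $\Sigma'$ and $\Sigma''$. For $\sigma\le1$ we have $\sigma-1-\log\sigma\ge(1-\sigma)^2/2$. Hence
$$\|Q'\|_F+\|Q''\|_F\le\sqrt{8\log(1/w)}.$$
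The form has mean zero and variance $\|X\|_F^2$. The law of total variance and Jensen's inequality complete the proof. ∎

### 2. A Stein identity for sublinear statistics

Fix a unit vector $n\in\mathbb R^M$, and put $\theta=\Theta^\top n$, $\nu_\theta=n\cdot\nu$ and $\ell_\theta=n\cdot\ell$.

**Proposition A.2.** *Let $\varphi(x)$ be a complex function of a sublinear statistic, with $|\varphi|\le1$. For every $\omega\in\mathbb R$,*
$$\mathbb E\big[(\nu_\theta-\ell_\theta-i\omega\mu)\,e^{i\omega\nu_\theta}\varphi(x)\big]\to0 .$$

*Proof.* We treat $a_0=\theta$ as an extra row, and $\{0\}$ as an extra block. Let $\bar A$ have rows $a_0,\dots,a_N$, and set
$$u=\bar Ac,\qquad U=\bar A\bar A^\top,\qquad r=R\theta,\qquad \alpha_i=a_i\cdot r\quad(i\ge1).$$
Then $\|U\|\le C$, $|\alpha|\le C$ and $\sum_i\alpha_i^4\le C/N$.

**Step 1: polynomial approximation.** Let $f_\perp(t)=\operatorname{sgn}t-bt$. Since $\lambda A^\top Ar=\theta-r$,
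$$\nu_\theta-\ell_\theta=r\cdot c-\frac\lambda b\sum_{i\ge1}\alpha_if_\perp(u_i).$$
Let $f_d$ be the Hermite expansion of $f_\perp$ truncated at degree $d\ge3$. Put $p=-bf_d/\|f_d\|_{L^2}^2$ and
$$\xi=r\cdot c+\sum_{i\ge1}\alpha_ip(u_i).$$
As $d\to\infty$, we have $p\to-(\lambda/b)f_\perp$ in $L^2$. By (F1), $\xi\to\nu_\theta-\ell_\theta$ in $L^2$, uniformly in $N$. It therefore suffices to prove the proposition with $\xi$ in place of $\nu_\theta-\ell_\theta$, for each fixed $d$. From now on, constants may depend on $d$ and $\omega$.

Write $p=\sum_{k\ge3}p_k\mathrm{He}_k$, and define the odd polynomial $q=\sum_kp_k\mathrm{He}_{k-2}$. With $\gamma$ the Gaussian density, $p\gamma=(q\gamma)''$. Hence
$$-b=\int p\gamma\operatorname{sgn}=-2(q\gamma)'(0)=-b\,q'(0),$$
so that $q(0)=0$ and $q'(0)=1$.

**Step 2: removing the first derivatives.** Let $\varrho=N^{-5}$. Let $s$ be a smooth nondecreasing function equal to the sign outside $[-\varrho,\varrho]$, with $|s'|\le C\varrho^{-1}$ and $|s''|\le C\varrho^{-2}$. Extend $\varphi$ multilinearly to $[-1,1]^N$. The extension and its first two partial derivatives are bounded by one. Define
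$$\Psi(u)=e^{i\omega u_0}\varphi\big(s(u_1),\dots,s(u_N)\big),\qquad \Psi_0=e^{i\omega u_0}\varphi(x).$$
These differ with probability at most $N\varrho$.

Let $H$ be the Hessian of $\Psi$ in the $N+1$ variables $u_j$, and let $\hat H=\bar A^\top H\bar A$ be its Hessian in $c$. Put $G=\operatorname{diag}(0,\alpha_1q(u_1),\dots,\alpha_Nq(u_N))$. Integrating by parts once along $r$ and twice along each $a_i$ gives
$$\mathbb E[(\xi-i\omega\,\theta\cdot r)\Psi]=\mathbb E\langle UGU-G,H\rangle+\sum_{j\ge1}\alpha_j\,\mathbb E[\partial_j\Psi+q(u_j)\partial_j^2\Psi]. \tag{A1}$$

The last sum is negligible. By multilinearity, $\partial_j\Psi=s'(u_j)\Phi_j$ and $\partial_j^2\Psi=s''(u_j)\Phi_j$, where $\Phi_j$ does not involve the variable $u_j$. With $k_j(t)=\gamma(t)\,\mathbb E[\Phi_j\mid u_j=t]$, the $j$th expectation equals
$$\int(s'+qs'')k_j=\int s'\,\big[(1-q')k_j-qk_j'\big]. \tag{A2}$$
We have $|k_j|\le1$ and
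$$\frac{d}{dt}\mathbb E[\Phi_j\mid u_j=t]=\sum_{l\ne j}U_{jl}\,\mathbb E[\partial_l\Phi_j\mid u_j=t].$$
For $l\ge1$ we have $|\partial_l\Phi_j|\le s'(u_l)$. The conditional density of $u_l$ is bounded by one, because $|U_{jl}|\le1/2$ by (C2). The term $l=0$ is at most $|\omega|$. Thus $|k_j'|\le CN$.

On the support of $s'$, both $q$ and $1-q'$ are $O(\varrho)$. So (A2) is $O(N\varrho)$, and the sum in (A1) tends to zero. Since $\theta\cdot r\to\mu$, it remains to prove that $\mathbb E\langle UGU-G,H\rangle\to0$.

**Step 3: freezing the coefficients.** Realise $c$ as the value at time one of a Brownian motion $c_t$ with filtration $\mathcal F_t$, and put $u(t)=\bar Ac_t$. For a small $\eta\le1/2$, let
$$t_k=1-\eta^24^{-k},\qquad k\ge0 .$$
Constants $C$ will not depend on $\eta$. We will send $N\to\infty$ first and $\eta\to0$ afterwards.

If $q=\sum_kq_k\mathrm{He}_k$, set $\tilde q(y)=\sum_kq_kt_0^{-k/2}\mathrm{He}_k(y/\sqrt{t_0})$. Then $\mathbb E[\tilde q(u_i(t_0))\mid c]=q(u_i)$. Let $\tilde G$ be $G$ with $q(u_i)$ replaced by $\tilde q(u_i(t_0))$, and put $B=U\tilde GU-\tilde G$. This matrix is $\mathcal F_{t_0}$-measurable, and
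$$\mathbb E\langle UGU-G,H\rangle=\mathbb E\langle B,H\rangle,\qquad \mathbb E\|B\|_4^4\le C/N,\qquad\mathbb E\|B\|_F^2\le C. \tag{A3}$$

Let $B^{\rm in}$ keep the entries of $B$ whose two indices lie in the same block. Write $U=I+V$, so that $B=V\tilde G+\tilde GV+V\tilde GV$. Let $\chi_N$ be the maximum of $\sum_{j\in\mathcal B}V_{ij}^2$ over all indices $i$ and blocks $\mathcal B$. By (C2), $\chi_N\to0$.

The first two terms of $B$ contribute at most $C\chi_N|\alpha|^2$ to $\mathbb E\|B^{\rm in}\|_F^2$. By (F1), the third contributes at most
$$C\sum_i\alpha_i^2\sum_{\mathcal B}\Big(\sum_{j\in\mathcal B}V_{ij}^2\Big)^2\le C\chi_N\|V\|^2|\alpha|^2 .$$
Consequently,
$$\mathbb E\|B^{\rm in}\|_F^2\to0. \tag{A4}$$

**Step 4: restricting to pixels near the threshold.** By (C2), choose $\varepsilon_0\in(0,1)$ such that $U_{SS}\succeq I/2$ whenever $|S|\le\varepsilon_0N$. Call such sets *small*. Put $\tau=\varepsilon_0/10$, take $\eta\le\tau$, and define
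$$\tau_k=\tau(1+2^{-k/2}),\qquad S_k=\{0\}\cup\{j\ge1:|u_j(t_l)|\le\tau_l\text{ for some }l\le k\},\qquad S_\infty=\bigcup_kS_k .$$
By continuity, $S_\infty$ contains every $j$ with $|u_j|<\tau$. Therefore $H$ is supported on $S_\infty\times S_\infty$.

An index in $S_{k+1}\setminus S_k$ must move by at least $\tau2^{-k/2}/4$ in a time shorter than $\eta^24^{-k}$. Thus
$$\mathbb E|S_{k+1}\setminus S_k|\le2Ne_k,\qquad e_k:=\exp\big(-2^k\tau^2/(32\eta^2)\big). \tag{A5}$$

*For small $\eta$, the set $S_\infty$ is small except with exponentially small probability.* Each nonzero index in it satisfies either $|u_j(t_0)|\le3\tau$ or $\sup_k|u_j(t_k)-u_j(t_0)|\ge\tau$.

* The number of indices of the first kind is at most $\sum_j\min\{1,(4-|u_j(t_0)|/\tau)_+\}$. This function of $c_{t_0}$ has mean at most $4\tau N$ and is $C\sqrt N/\tau$-Lipschitz.
* The number of the second kind is at most $C\tau^{-2}\big(\sum_k|c_{t_{k+1}}-c_{t_k}|\big)^2$. The inner sum has mean at most $2\eta\sqrt D$ and is $2\eta$-Lipschitz in the standardised increments.

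Gaussian concentration [18] now gives $|S_\infty|\le1+5\tau N+C\eta^2N/\tau^2$ outside an event of exponentially small probability, which proves the claim.

For a small set $S$, define
$$P_S=\bar A_S^\top U_{SS}^{-1},\qquad \Lambda_S=P_SB_{SS}P_S^\top ,$$
and let $\Lambda_S=0$ for other sets. We have $\bar A_SP_S=I$ and $\|P_S\|^2\le2$. When $S_\infty$ is small, the support property of $H$ gives $\langle B,H\rangle=\langle\Lambda_{S_\infty},\hat H\rangle$.

Let $X_k=\Lambda_{S_{k+1}}-\Lambda_{S_k}$ if $S_{k+1}$ is small, and $X_k=0$ otherwise. The partial sums of the $X_k$ have Frobenius norm at most $4\|B\|_F$, and $\|H\|_F$ is bounded by a fixed power of $N$. The exceptional event is thus negligible, and dominated convergence yields
$$\mathbb E\langle B,H\rangle=\mathbb E\langle\Lambda_{S_0},\hat H\rangle+\sum_{k\ge0}\mathbb E\langle X_k,\hat H\rangle+o(1). \tag{A6}$$

The matrix $X_k$ is supported on $\operatorname{span}\{a_j:j\in S_{k+1}\}$, and $a_j^\top X_ka_l=0$ for $j,l\in S_k$. Its rank is therefore at most $2|S_{k+1}\setminus S_k|$. Also $\|X_k\|_4\le4\|B\|_4$. By (A3), (A5) and the Cauchy–Schwarz inequality, $\mathbb E\|X_k\|_F^2\le Ce_k^{1/2}$.

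Since $X_k$ is $\mathcal F_{t_{k+1}}$-measurable, we may apply (F2) to the remaining Brownian increment. This gives
$$\sum_k|\mathbb E\langle X_k,\hat H\rangle|\le C\eta^{-2}\sum_k4^ke_k^{1/4}. \tag{A7}$$
The right-hand side does not depend on $N$ and tends to zero as $\eta\to0$.

**Step 5: extracting independent noise.** It remains to bound the first term of (A6). Write $S=S_0$ and $P=P_S$. We work on the $\mathcal F_{t_0}$-measurable event that $S$ is small, since the term vanishes elsewhere. Given $\mathcal F_{t_0}$, decompose
$$c-c_{t_0}=\eta\,g+\frac\eta{\sqrt2}Pz,\qquad z\sim\mathcal N(0,I_S),\quad g\sim\mathcal N(0,I-\tfrac12PP^\top),$$
with $g$ and $z$ independent. Let $\mathcal G$ be generated by $\mathcal F_{t_0}$ and $g$, and put $\bar u=u(t_0)+\eta\bar Ag$. Then
$$u_j=\bar u_j+\eta z_j/\sqrt2\qquad(j\in S). \tag{A8}$$
By (F2), conditionally on $\mathcal G$,
$$\mathbb E\langle\Lambda_S,\hat H\rangle=2\eta^{-2}\,\mathbb E[(z^\top B_{SS}z-\operatorname{tr}B_{SS})\Psi].$$

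Replacing $\Psi$ by $\Psi_0$ costs $o(1)$. By (A4), so does discarding the entries of $B^{\rm in}$. Now form a random set $J$ by including each block independently with probability $1/2$. Split $z=(z',z'')$ according to $S\cap J$ and $S\setminus J$, and put $X=B_{S\cap J,\,S\setminus J}$. The remaining quadratic form equals $4\,\mathbb E_J[z'^\top Xz'']$. It therefore suffices to prove, uniformly in $J$, that
$$|\mathbb E[z'^\top Xz''\,\Psi_0]|\le Ce_0^{1/8}+o(1), \tag{A9}$$
because $\eta^{-2}e_0^{1/8}\to0$ as $\eta\to0$.

**Step 6: locating the other pixels.** Given $\mathcal G$, we construct a partition into product sets in $(z',z'')$ on which $\Psi_0$ is nearly constant.

For $j\notin S$, write $u_j=\bar u_j+s_j'+s_j''$, where $s_j'$ is linear in $z'$ and $s_j''$ is linear in $z''$. Each has conditional variance at most $\eta^2$. Tile the $(s',s'')$ plane by squares of side $\tau/2$, one of which is centred at the origin, and consider all their dyadic refinements. Let $\Pi_j$ be the largest of these squares that contains $(s_j',s_j'')$ and whose closure misses the line $\bar u_j+s'+s''=0$. It exists almost surely. It defines a partition into product sets in $(z',z'')$, and it determines $x_j$.

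Let $I_j$ indicate that $j\notin S$ and that $\Pi_j$ is not the central square. For $j\notin S$ we have $|u_j(t_0)|>2\tau$. So $I_j=1$ requires one of
$$|\eta\,a_j\cdot g|\ge\tau,\qquad|s_j'|\ge\tau/4,\qquad|s_j''|\ge\tau/4 .$$
Hence $\mathbb P(I_j=1)\le6e_0$.

When $I_j=1$, encode the top-level square by its two integer coordinates in unary, and then use three bits for each refinement. There are at most $1+\log_2^+(\tau/|u_j|)$ refinements. The length $L_j$ of this prefix code thus satisfies
$$L_j\le C\big(1+|s_j'|/\tau+|s_j''|/\tau+\log^+(1/|u_j|)\big).$$
As $u_j$ is unconditionally standard Gaussian, $\mathbb E[I_jL_j^2]\le C$. The conditional entropy of $\Pi_j$ given $\mathcal G$ is at most the entropy of $I_j$ plus $\mathbb E[I_jL_j]$, and so is at most $Ce_0^{1/2}$.

Take the common refinement of the $\Pi_j$, and refine it further by locating $z_0$ in an interval of length $1/N$. This adds $O(\log N)$ to the entropy. On each cell, all pixels outside $S$ are fixed. By (A8), the pixels in $J$ are then functions of $z'$, and the others are functions of $z''$. The $J$-rectangles of the sublinear statistic therefore split each cell into at most $2^{\beta_N}$ product sets.

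The resulting partition $\Pi$ has entropy $\mathcal E$, given $\mathcal G$, with
$$\mathbb E\,\mathcal E\le Ce_0^{1/2}N+o(N).$$
It determines $Y_J$, and it determines $u_0$ to accuracy $1/N$. Thus $\Psi_0$ is within $o(1)$ in $L^2$ of a $(\mathcal G,\Pi)$-measurable variable bounded by one. Since $\|X\|_4\le\|B\|_4$, Lemma A.1 and (A3) give
$$|\mathbb E[z'^\top Xz''\,\Psi_0]|\le\Big(\mathbb E\big[\|B\|_4^2\sqrt{8\mathcal E}\big]\Big)^{1/2}+o(1)\le C\big(\mathbb E\|B\|_4^4\;\mathbb E\,\mathcal E\big)^{1/4}+o(1).$$
This proves (A9). Together with (A6) and (A7), it shows that $\limsup_N|\mathbb E\langle UGU-G,H\rangle|$ is bounded by a quantity that vanishes as $\eta\to0$. The left-hand side does not depend on $\eta$, so the proposition follows. ∎

### 3. From the identity to the posterior

Let $\hat\ell_\theta=n\cdot\hat\ell$, and define
$$\chi(\omega)=\mathbb E[e^{i\omega\nu_\theta}\mid\bar Y],\qquad \mathcal D(\omega)=\mathbb E[(\nu_\theta-\hat\ell_\theta-i\omega\mu)e^{i\omega\nu_\theta}\mid\bar Y].$$
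Apply Proposition A.2 with $\varphi$ equal to the conjugate phase of $\mathcal D(\omega)$. This gives $\mathbb E|\mathcal D(\omega)|\to0$. By (F1), these expectations are uniformly bounded for $\omega$ in compact sets.

Since $\chi'=(i\hat\ell_\theta-\mu\omega)\chi+i\mathcal D$ and $\chi(0)=1$, for $\omega\ge0$ we obtain
$$\mathbb E\big|\chi(\omega)-e^{i\omega\hat\ell_\theta-\mu\omega^2/2}\big|\le\int_0^\omega\mathbb E|\mathcal D(t)|\,dt\to0 .$$
As $n$ was arbitrary, this is (2). Averaging the expression inside the modulus in (2) also shows that $\ell$ converges in law to $\mathcal N(0,(1-\mu)I_M)$.

If $h$ is a trigonometric polynomial, (2) gives $\mathbb E[y\mid\bar Y]-\bar h(\ell)\to0$ in $L^2$. Both the optimal error and $\epsilon_g(\bar h(\ell))$ then tend to $\epsilon_G$.

Trigonometric polynomials are dense in Gaussian $L^2$. The square roots of the optimal error and of $\epsilon_G$ are 1-Lipschitz in $h$, so the convergence of the optimal error extends to every $h\in L^2$.

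Finally, let $h$ be bounded and continuous, with a trigonometric approximation $h_1$. Convergence in law of $\ell$ and Jensen's inequality give $\limsup\|\bar h(\ell)-\bar h_1(\ell)\|_{L^2}\le\|h-h_1\|_{L^2}$. Hence $\epsilon_g(\bar h(\ell))\to\epsilon_G$ as well. ∎

## Appendix B: Random features

Write the $a_i$ as normalised Gaussian vectors, whose norms are uniformly $(1+o(1))\sqrt D$. Standard singular value bounds and a union bound [18] show that, with probability tending to one, (C1) holds and, for each fixed small $\varepsilon$,
$$\max_{|S|\le\varepsilon N}\|A_SA_S^\top-I\|\le C\sqrt{\varepsilon\log(e/\varepsilon)} .$$
The cross terms with the teacher satisfy
$$\|A_S\Theta^\top\|^2\le|S|^{1/2}\Big(\sum_i|\Theta a_i|^4\Big)^{1/2}\le C\sqrt\varepsilon ,$$
by the law of large numbers. This gives (C2).

The law of $R$ is invariant under rotations, and $\|R\|\le1$. Hence $\Theta R\Theta^\top-D^{-1}(\operatorname{tr}R)I_M\to0$ in probability. The Marchenko–Pastur law [19] gives $D^{-1}\operatorname{tr}R\to\mu$, with $\mu$ as in (1).

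Let $R^{(i)}$ be $R$ with row $i$ of $A$ removed. The Sherman–Morrison formula gives $|a_i\cdot R\theta_m|\le|a_i\cdot R^{(i)}\theta_m|$, and the right-hand side has fourth moment at most $3/D^2$. By Markov's inequality, the last condition in (C3) holds with probability $1-O(1/C)$.

Suppose that a conclusion of Theorem 1 or Corollary 2 failed by a fixed amount, with probability bounded away from zero along a subsequence. Taking $C$ large, we could select realisations on which it fails and which satisfy (C1)–(C3). This is a contradiction, so the conclusions hold in probability.

## Appendix C: Proof of Theorem 3

In this appendix, expectations include the features. By rotation invariance, we may take $\Theta$ to be a uniformly random orthonormal frame. Assume without loss of generality that $\tilde v_1\ne0$. The error of the student $\phi_0$ in (3) is bounded, so its expectation tends to $\epsilon_G$.

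### 1. A correction built from few pixels

Choose disjoint sets $I,I'$ of $\lfloor\kappa N\rfloor$ pixels, put $\kappa'=\kappa/\delta$, and define
$$\hat c=(\kappa'+b^2\kappa'^2)^{-1/2}\sum_{j\in I}x_ja_j .$$
Given $c$, the vectors $x_ja_j$ are independent unit vectors with mean $(b+o(1))D^{-1/2}c/|c|$. A second-moment calculation gives, in probability,
$$|\hat c|^2/D\to1,\qquad c\cdot\hat c/D\to\rho:=b\kappa'(\kappa'+b^2\kappa'^2)^{-1/2}\in(0,1).$$

Let $Z,Z_1$ be standard Gaussians with correlation $\rho$. Then
$$E(Z):=\mathbb E[\operatorname{sgn}Z_1\mid Z]=\operatorname{erf}\Big(\rho Z/\sqrt{2(1-\rho^2)}\Big).$$
Put $g(t)=E(t)-\vartheta\operatorname{erf}(\varepsilon t)$, with $\vartheta$ chosen so that $\mathbb E[Zg(Z)]=0$. As $\varepsilon\to0$, the function $g$ converges in $L^2$ to the component of $E$ orthogonal to linear functions, which is nonzero. We may therefore fix $\varepsilon$ such that $\mathbb E[g(Z)\operatorname{sgn}Z_1]>0$. Define
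$$T=\sum_{i\in I'}g(a_i\cdot\hat c)\,a_i,\qquad \phi_1(x)=\theta_1\cdot T .$$
The function $\phi_1$ is a two-layer erf network with $2|I'|$ units, and it depends only on $x_I$. Given $\hat c$, the summands of $T$ are independent and bounded, with means of norm $O(D^{-1/2})$. So $\mathbb E\phi_1^2=\mathbb E|T|^2/D\le C$.

### 2. Its correlation with the residual

Let $w=(\lambda/b)RA^\top x$, so that $\ell=\Theta w$. This vector minimises $|w|^2+\lambda|x/b-Aw|^2$, and hence $|w|^2\le CN$. Since $\theta_1$ is uniform and $\ell_1$ converges in law to $\mathcal N(0,1-\mu)$,
$$\mathbb E\,e^{-\omega^2|w|^2/(2D)}\to e^{-\omega^2(1-\mu)/2}\quad\text{for all }\omega .$$
Thus $|w|^2/D\to1-\mu$ in probability.

For a uniform unit vector $\theta$ and fixed vectors $v,v'$, symmetry gives
$$\mathbb E[F(\theta\cdot v)\,\theta\cdot v']=\frac{v\cdot v'}{|v|^2}\,\mathbb E[(\theta\cdot v)F(\theta\cdot v)]. \tag{C1}$$
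If $F$ is one of our erf functions and $|v|^2/D\to\sigma^2>0$, the factor multiplying $v\cdot v'/D$ is bounded and tends to $\mathbb EF'(\sigma Z)$. This limit is $1/\sqrt\pi$ both for the teacher unit ($v=c$) and for the student unit in (3) ($v=w$). Units with $m\ne1$ contribute nothing, by the symmetry $\theta_1\to-\theta_1$. Therefore
$$\mathbb E[(y-\phi_0)\phi_1]=\frac{\tilde v_1}{\sqrt\pi}\,\frac{\mathbb E[T\cdot(c-w)]}D+o(1). \tag{C2}$$

For $i\in I'$, let $w^{(i)}$ be $w$ computed without pixel $i$, and put $k_i=a_i^\top R^{(i)}a_i$. Then $0\le k_i\le1$, $k_i\to\mu$ in probability, and the Sherman–Morrison formula gives
$$a_i\cdot w=\frac{a_i\cdot w^{(i)}+\lambda k_ix_i/b}{1+\lambda k_i}.$$
The row $a_i$ is independent of $(c,\hat c,w^{(i)})$. Apply Eq. (C1) with $a_i$ in place of $\theta$, and use $\mathbb E[Zg(Z)]=0$. This shows that $\mathbb E[g(a_i\cdot\hat c)\,a_i\cdot v']\to0$ for both $v'=c$ and $v'=w^{(i)}$. Also, $(a_i\cdot\hat c,a_i\cdot c)$ converges in law to $(Z,Z_1)$. By exchangeability of the rows in $I'$,
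$$\frac{\mathbb E[T\cdot(c-w)]}D\to-\frac{\kappa'\lambda\mu}{b(1+\lambda\mu)}\,\mathbb E[g(Z)\operatorname{sgn}Z_1]\ne0 .$$
So the correlation in Eq. (C2) has a nonzero limit, while $\mathbb E\phi_1^2\le C$. For a small constant $\varsigma$ of the appropriate sign, the network $\phi=\phi_0+\varsigma\phi_1$ has limiting expected error at most $\epsilon_G-\Delta$, with $\Delta>0$.

### 3. Packing the pixels

Group the pixels of $I$ into sets of size at most $\lfloor\log_2N\rfloor$, and give each set one first-layer neuron with weights $1,2,4,\dots$. The resulting integer vector determines $x_I$. Distinct such vectors are at distance at least one, and $|\phi_1|\le CN$. Thus $\phi_1$ extends to a $CN$-Lipschitz function of this vector. Adding $M$ neurons for $\ell$ gives the form $\Gamma(Wx)$, with $L=N^2$ for large $N$.

A one-pass predictor stores $x_I$ and the running sums for $\hat\ell$. This proves part 1.

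For part 2, pack or store all $N$ pixels and output the bounded function $\mathbb E[y\mid x,A,\Theta]$. To bound its error, view the pairs $(a_i,x_i)$ as $N$ examples labelled by a homogeneous halfspace. This class has VC dimension $D$. With probability at least $1-e^{-D}$, every consistent halfspace therefore has error at most $C\delta\log(e/\delta)$ [20].

For uniform examples, that error is the angle between the normal vectors divided by $\pi$. Using $\sqrt D$ times a consistent unit normal as an estimate of $c$ gives
$$\frac1D\,\mathbb E\big|c-\mathbb E[c\mid x,A]\big|^2\le C\delta^2\log^2(e/\delta)+o(1).$$
Averaging over $\Theta$, the left-hand side is the mean-squared error of the posterior mean of each $\nu_m$. Since the teacher is Lipschitz, part 2 follows. ∎

## References

[1] S. Goldt, M. Mézard, F. Krzakala and L. Zdeborová, Modelling the influence of data structure on learning in neural networks: the hidden manifold model, arXiv:1909.11500.

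[2] S. Goldt, B. Loureiro, G. Reeves, F. Krzakala, M. Mézard and L. Zdeborová, The Gaussian equivalence of generative models for learning with shallow neural networks, arXiv:2006.14709.

[3] F. Gerace, B. Loureiro, F. Krzakala, M. Mézard and L. Zdeborová, Generalisation error in learning with random features and the hidden manifold model, arXiv:2002.09339.

[4] H. Hu and Y. M. Lu, Universality laws for high-dimensional learning with random features, IEEE Trans. Inf. Theory 69 (2023).

[5] A. Montanari and B. Saeed, Universality of empirical risk minimization, COLT (2022).

[6] G. G. Wen, H. Hu, Y. M. Lu, Z. Fan and T. Misiakiewicz, When does Gaussian equivalence fail and how to fix it, arXiv:2512.03325.

[7] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, Optimal errors and phase transitions in high-dimensional generalized linear models, PNAS 116 (2019).

[8] A. Shevchenko, K. Kögler, H. Hassani and M. Mondelli, Fundamental limits of two-layer autoencoders, and achieving them with gradient methods, ICML (2023).

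[9] N. Alon, Y. Matias and M. Szegedy, The space complexity of approximating the frequency moments, J. Comput. Syst. Sci. 58 (1999).

[10] N. Nisan, The communication complexity of threshold gates, in *Combinatorics, Paul Erdős is Eighty* (1993).

[11] G. Vardi, D. Reichman, T. Pitassi and O. Shamir, Size and depth separation in approximating benign functions with neural networks, COLT (2021).

[12] L. Venturi, S. Jelassi, T. Ozuch and J. Bruna, Depth separation beyond radial functions, arXiv:2102.01621.

[13] J. Bruna, The multiscale single-index model, arXiv:2607.03347.

[14] A. Chakrabarti and O. Regev, An optimal lower bound on the communication complexity of Gap-Hamming-Distance, SIAM J. Comput. 41 (2012).

[15] T. Vidick, A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem, Chicago J. Theor. Comput. Sci. (2012).

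[16] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz, Communication complexity of estimating correlations, STOC (2019).

[17] L. P. R. Pimentel, Integration by parts and the KPZ two-point function, Ann. Probab. 50 (2022).

[18] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[19] V. A. Marchenko and L. A. Pastur, Distribution of eigenvalues for some sets of random matrices, Mat. Sb. 72 (1967).

[20] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, J. ACM 36 (1989).
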